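# Random Function Descent with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Function Descent (RFD) moves to the minimizer of the expected cost given the current value and gradient. Benning and Döring showed that on stationary isotropic Gaussian functions this is gradient descent with explicit step sizes, and left its convergence open. We extend their theorem to non-stationary isotropy and to any number of remembered evaluations. The result contains momentum and weight decay, and its cost is linear in the dimension. We then prove that the original method oscillates forever with positive probability, whereas RFD with full memory has a dimension-free convergence rate. With weight decay and a squared exponential or rational quadratic covariance, its iterates converge almost surely, and doubly exponentially fast, to a strict local minimum. For priors on smooth convex functions, one momentum vector suffices to obtain the exact minimax bound in expectation.

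## 1 Introduction

If the cost is modeled as a random function, an optimizer can be derived from the model: evaluate next where the expected cost is lowest. Benning and Döring [1] call this rule Random Function Descent. Their main result [1, Thm. 4.2] identifies it with gradient descent for stationary isotropic Gaussian costs, so that $n$ steps in dimension $d$ cost $O(nd)$.

They name three shortcomings. Stationarity fails already for linear regression, every evaluation but the last is discarded, and there is no descent guarantee. Accordingly, their only convergence statement [1, Cor. 5.3] assumes that the iterates converge. We address all three.

The closest work on the computational side is by de Roos et al. [4], who evaluate the posterior mean of a Gaussian function given gradients in time linear in $d$. Benning and Döring [2] describe a fixed number of steps of any gradient span algorithm as $d\to\infty$. Convergence proofs for local Bayesian optimization [5, 6] concern methods that estimate the gradient from extra queries and then take a prescribed step. Repeated minimization of an interpolant can fail without safeguards [7], although Bayesian optimizers have been related to quasi-Newton methods conceptually [8] and empirically [9]. We know of no earlier proof that plain minimization of the posterior mean converges to a local minimum in arbitrary dimension.

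**Our contributions and outline.** Theorem 4.1 shows that memory preserves the **scalability** of RFD, and contains the main theorem of [1] as a special case. Theorems 5.2, 5.3 and 6.1 establish **convergence**.

- **Sec. 2–3** define RFD with memory and the distributions we use.
- **Sec. 4** makes the step explicit.
- **Sec. 5** shows that the method of [1] can fail, and proves a dimension-free rate and almost sure convergence for RFD with memory.
- **Sec. 6** replaces the Gaussian assumption by convexity.
- **Sec. 7** lists what remains open.

All proofs are in the appendix.

## 2 The algorithm

Let $\mathbf J:\mathbb R^d\to\mathbb R$ be a random $C^1$ function with $\mathbb E\|\mathbf J\|_{C^1(B)}<\infty$ for every closed ball $B$. The iterates start at a deterministic point $W_0=w_0$. We write
$$g_n=\nabla\mathbf J(W_n),\qquad \hat g_n=g_n/\|g_n\|,\qquad \mathcal F_n=\sigma\big(W_k,\mathbf J(W_k),g_k:k\le n\big),$$
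where $\hat g_n$ is a fixed unit vector if $g_n=0$.

**Definition 2.1 (RFD with memory).** A *memory* is a choice of $\sigma$-algebras with $\sigma(W_n,\mathbf J(W_n),g_n)\subseteq\mathcal G_n\subseteq\mathcal F_n$. RFD selects a $\mathcal G_n$-measurable point
$$W_{n+1}\in\operatorname*{argmin}_w m_n(w),\qquad m_n:=\mathbb E[\mathbf J\mid\mathcal G_n].$$
The memory is *full* if $\mathcal G_n=\mathcal F_n$.

Our substitute for a descent guarantee is the first order condition
$$\mathbb E[g_{n+1}\mid\mathcal G_n]=\nabla m_n(W_{n+1})=0.\tag{1}$$
With full memory, $(m_n)$ is also a martingale, and $m_n$ matches the value and gradient of $\mathbf J$ at $W_0,\dots,W_n$.

**Definition 2.2 (Plug-in RFD).** For Gaussian $\mathbf J$, take the formula for the conditional expectation given values and gradients at deterministic points. *Plug-in RFD with window $\ell$* inserts the last $\ell$ evaluations into this formula and moves to its minimizer.

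Window $1$ is the algorithm of [1, Thm. 4.2 and Sec. D.1.1]. As noted there, the formula need not be a true conditional expectation, because the location depends on discarded data. An unlimited window discards nothing and is exactly RFD with full memory (Sec. B.1).

## 3 Distributional assumptions

As in [1, Sec. F], a Gaussian random function is *(non-stationary) isotropic* if
$$\mathbb E\,\mathbf J(x)=\mu\big(\tfrac{\|x\|^2}2\big),\qquad \operatorname{Cov}(\mathbf J(x),\mathbf J(y))=\kappa\big(\tfrac{\|x\|^2}2,\tfrac{\|y\|^2}2,\langle x,y\rangle\big).$$
We take $\mu$ and $\kappa$ to be $C^1$, and write $\kappa_3(x,y)$ for the derivative of $\kappa$ in its third argument at this triple.

In Section 5 we use the *standard model*, a stationary function with optional weight decay $\lambda\ge0$:
$$\mathbf J=q+\mathbf J_0,\qquad q(w)=\mu+\tfrac\lambda2\|w\|^2 .$$
Here $\mu\in\mathbb R$, and $\mathbf J_0$ is centered Gaussian with covariance $C(\|x-y\|^2/2)$, where
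$$C(h)=\int_0^\infty e^{-th}\,\nu(dt)$$
for a finite measure $\nu\neq0$ on $(0,\infty)$. By Schoenberg's theorem, these are the stationary isotropic covariances that vanish at infinity and are valid in every dimension.

Let $\nu_p=\int t^p\nu(dt)$. We always assume $\nu_p<\infty$ for some $p>1$. If $\nu_p<\infty$ and $k+\alpha<p$, Kolmogorov's criterion gives $C^{k,\alpha}$ paths whose local norms have all moments.

For the squared exponential and rational quadratic covariances, $\nu$ is proportional to a point mass and a gamma law, respectively, so $\log\nu_k=O(k\log k)$. For the Matérn covariance of smoothness $s$, we have $\nu_p<\infty$ exactly when $p<s$. All three decay at least polynomially.

## 4 Relation to momentum and weight decay

The argument of [1] fixes the length of the step and optimizes its direction. With several evaluations, we apply this idea to the part of the step that leaves the span of the remembered points.

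**Theorem 4.1 (Explicit RFD with memory).** *Let $\mathbf J$ be isotropic Gaussian. Fix $w_1,\dots,w_\ell$ with span $U$, and let $P,P^\perp$ be the projections onto $U,U^\perp$. For $p\in U$ and $z\in U^\perp$ with $\|z\|=\eta$, put*
$$a(p,\eta)=\mathbb E\big[\mathbf J(p+z)\mid \mathbf J(w_i),P\nabla\mathbf J(w_i):i\le\ell\big],$$
$$\bar g(p,\eta)=\sum_{i,j}\kappa_3(p+z,w_i)\,\Gamma^+_{ij}\,P^\perp\nabla\mathbf J(w_j),$$
*where $\Gamma^+$ is the pseudoinverse of $\Gamma=(\kappa_3(w_i,w_j))_{i,j}$. Neither quantity depends on the direction of $z$, and*
$$\mathbb E\big[\mathbf J(p+z)\mid \mathbf J(w_i),\nabla\mathbf J(w_i):i\le\ell\big]=a(p,\eta)+\langle z,\bar g(p,\eta)\rangle.\tag{2}$$
*Whenever this function attains its minimum on $\mathbb R^d$, a minimizer is*
$$p^*-\eta^*\frac{\bar g(p^*,\eta^*)}{\|\bar g(p^*,\eta^*)\|},\qquad (p^*,\eta^*)\in\operatorname*{argmin}_{p\in U,\ \eta\ge0}\ a(p,\eta)-\eta\|\bar g(p,\eta)\|.\tag{3}$$
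*Problem (3) has at most $\ell+1$ variables. It depends on the data only through the values and the Gram matrix of the points and gradients.*

If $\bar g(p^*,\eta^*)=0$, any unit vector of $U^\perp$ serves as the direction. If $U=\mathbb R^d$, only $\eta=0$ is allowed and the minimizer is $p^*$.

For stationary $\mathbf J$ we may move the origin to the latest point $w$. With $\ell=1$ this gives $U=\{0\}$ and
$$a=\mu+\frac{C(\eta^2/2)}{C(0)}(\mathbf J(w)-\mu),\qquad \bar g=\frac{C'(\eta^2/2)}{C'(0)}\nabla\mathbf J(w),$$
which is [1, Thm. 4.2]. In general, unless all remembered gradients lie in $U$, the step takes the following forms, with coefficients given by (3).

| Prior | Window | $W_{n+1}$ | Method |
|---|---|---|---|
| stationary | 1 | $W_n-hg_n$ | gradient descent |
| non-stationary | 1 | $(1-c)W_n-hg_n$ | weight decay |
| stationary | 2 | $W_n+\beta(W_n-W_{n-1})-hg_n-h'g_{n-1}$ | Nesterov-type momentum |
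| either | unlimited | in $\operatorname{span}(w_0,g_0,\dots,g_n)$ | gradient span method |

**Remark 4.2 (Complexity).** Updating the Gram matrix and assembling the step costs $O(\ell d)$. Over $n$ steps this is $O(nd)$ for a bounded window and $O(n^2d)$ for full memory. The remaining work does not grow with $d$. It consists of linear systems of size at most $\ell(\ell+1)$, as in [4], and the search (3).

## 5 Convergence

Throughout this section, $\mathbf J$ follows the standard model. We first answer the convergence question for the algorithm of [1].

**Proposition 5.1 (Forgetful RFD can fail).** *Let $C$ be squared exponential, rational quadratic, or Matérn with smoothness $3/2$ or $5/2$. Fix $d$ and $w_0$. For $\lambda=0$ and all sufficiently small $\lambda>0$, plug-in RFD with window $1$ satisfies $\inf_n\|g_n\|>0$ with positive probability.*

### 5.1 A dimension-free rate

True conditioning removes this failure. We only need $W_{k+1}$ to be $\mathcal F_k$-measurable with
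$$\mathbb E\,\mathbf J(W_{k+1})\le\mathbb E\,\mathbf J(W_k-\eta\hat g_k)\qquad\text{for all }\eta\in[0,1].\tag{4}$$
RFD satisfies (4) for every memory, by the tower property. It still does if $m_k$ is minimized only over the segment from $W_k$ to $W_k-\hat g_k$, where a minimizer always exists. With full memory, this variant has the same form as the method of [1]: gradient descent whose step size minimizes an explicit function of one variable, now given by (2).

**Theorem 5.2 (Dimension-free rate).** *Assume $\nu_{1+\alpha}<\infty$ for some $\alpha\in(0,1]$, and $C(h)=O(h^{-\beta})$ for some $\beta>0$. There is a constant $K$, depending only on $C$ and $\alpha$, such that (4) implies*
$$\frac1n\sum_{k<n}\mathbb E\|g_k\|\le\Big(K\sqrt{d\log n}+\tfrac\lambda2\big(1+\|w_0\|^2\big)\Big)\,n^{-\alpha/(1+\alpha)}$$
*for all $d\ge1$ and $n\ge2$.*

For $\lambda=0$, the initial gradient has $\mathbb E\|g_0\|^2=\nu_1d$. Relative to it, the rate is therefore $\sqrt{\log n/n}$ in every dimension for the squared exponential, rational quadratic and Matérn-$5/2$ models. Matérn-$3/2$ is covered with any $\alpha<1/2$.

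The classical proof is unavailable here, because $\mathbf J_0$ is unbounded below and has no global smoothness constant. Lemma A.1 shows instead that $n$ adaptive queries cannot locate a place where $\mathbf J_0$ is exceptionally low or rough.

### 5.2 Almost sure convergence to a local minimum

To make the iterates themselves converge, we add any positive amount of weight decay.

**Theorem 5.3 (Convergence of RFD with full memory).** *Let $\lambda>0$ and $\alpha\in(0,1]$, and assume $\nu_p<\infty$ for some $p>2+\alpha$. For every $d$ and $w_0$, RFD with full memory is well defined, and almost surely the following hold.*

*(a) $W_n$ converges to a critical point $W_\infty$ of $\mathbf J$ with invertible Hessian.*

*(b) The errors $e_n=\|W_n-W_\infty\|$ satisfy $e_{n+1}/e_n\to0$. Moreover, $e_n\le\exp(-c\tau^n)$ for all large $n$, where $c>0$ is random and $\tau>1$ solves $\tau^{d+1}=\tau^d+\alpha$.*

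*(c) If $\log\nu_k=O(k^2)$, then $\nabla^2\mathbf J(W_\infty)$ is positive definite. In particular, $W_\infty$ is a strict local minimum for the squared exponential and rational quadratic covariances.*

For $\alpha=1$, the number $\tau$ is the classical order of the multivariate secant method with iterates in general position [10]. Doubly exponential convergence is also known for purpose-built quasi-Newton methods [11, 12]. What is new is that the Bayesian rule attains it from any starting point, without a line search, trust region or exploration, and avoids saddle points. Superlinear convergence arises because martingale convergence supplies the condition of Dennis and Moré [13]. Part (c) holds because the posterior uncertainty keeps the gradients from approaching a hyperplane that would hide negative curvature.

## 6 Beyond Gaussian priors

By (1), the gradients of RFD with full memory are orthogonal in $L^2$. Orthogonality is what drives the analysis of greedy subspace search by Drori and Taylor [14], which builds on Nemirovski and Yudin. Their argument therefore transfers to RFD, and it needs only one additional vector of memory.

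Define positive numbers $\omega_k$ and $\theta_n$ by
$$\Omega_k=\omega_0+\dots+\omega_k,\qquad \omega_k^2=2\Omega_k,\qquad \theta_n^2=\Omega_{n-1}+\theta_n,$$
and let $S_n=\sum_{k\le n}\omega_kg_k$ be the momentum vector.

**Theorem 6.1 (One momentum vector suffices).** *Let $\mathbf J$ be almost surely convex with $L$-Lipschitz gradient and a unique minimizer $W^*$. Assume $\mathbb E|\mathbf J(W^*)|<\infty$ and $R^2:=\mathbb E\|W^*-w_0\|^2<\infty$.*

*(a) If $S_n$ is $\mathcal G_n$-measurable for all $n$, then RFD is well defined and, for $n\ge1$,*
$$\mathbb E[\mathbf J(W_n)-\mathbf J(W^*)]\le\frac{LR^2}{2\theta_n^2}\le\frac{LR^2}{(n+1)^2}.$$

*(b) Suppose that $w_0=0$, that the law of $\mathbf J$ is invariant under orthogonal maps, and that $\mathcal G_n=\sigma(\mathbf J(W_n),W_n,g_n,S_n)$. Choose minimizers of least norm. Then $W_{n+1}$ is a linear combination of $W_n,g_n,S_n$, whose coefficients are functions of $\mathbf J(W_n)$ and the Gram matrix of these three vectors.*

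The first bound in (a) is that of the optimized gradient method [15]. It is the exact minimax risk of deterministic first order methods for $d\ge n+1$ [16]. Part (b) is a non-Gaussian counterpart of Theorem 4.1, with $O(nd)$ vector arithmetic.

## 7 Limitations

1. Problem (3) is non-convex. Theorem 5.3 assumes that it is solved exactly, while Theorem 5.2 needs only a one-dimensional search.
2. We prove no convergence result for plug-in RFD with a bounded window $\ell\ge2$.
3. Theorem 5.3 is asymptotic for fixed $d$. For Matérn-$5/2$ we obtain (a) and (b), but not (c).
4. The coefficients in Theorem 6.1(b) have no closed form in general.
5. All evaluations are noiseless, so mini-batch losses are not covered.

## 8 Conclusion

The reduction of Bayesian optimization to a gradient method requires neither stationarity nor forgetting. Keeping the evaluations turns a method that can oscillate forever into one with a dimension-free rate and superlinear local convergence. It remains open whether, for analytic covariances, the limit in Theorem 5.3 is a global minimum in every dimension.

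# Appendix

## A Proofs

The constants $K,c>0$ may change from line to line. Standard facts, and the notation $\mathcal H,\mathcal H_k,P_k,\xi_k$ for the Gaussian posterior, are collected in Section B.

### A.1 Section 4: Relation to momentum and weight decay

*Proof of Theorem 4.1.* For $v\in U^\perp$, differentiating the covariance along $w_j+sv$ at $s=0$ gives
$$\operatorname{Cov}(\mathbf J(x),\partial_v\mathbf J(w_j))=\kappa_3(x,w_j)\langle x,v\rangle.\tag{5}$$
Likewise $\mathbb E\,\partial_v\mathbf J(w_j)=0$. The covariance (5) vanishes for $x\in U$. Hence the perpendicular data $P^\perp\nabla\mathbf J(w_j)$ are independent of $\mathbf J|_U$, which determines the parallel data $\mathbf J(w_i),P\nabla\mathbf J(w_i)$. The two contributions to the conditional expectation therefore add.

The mean of $\mathbf J(p+z)$ and its covariance with $\mathbf J|_U$ depend on $z$ only through $\|z\|$. So does $\kappa_3(p+z,w_i)$. Thus $a$ and $\bar g$ are well defined.

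Differentiating (5) along $x=w_i+sv'$ with $v'\in U^\perp$ gives
$$\operatorname{Cov}(\partial_{v'}\mathbf J(w_i),\partial_v\mathbf J(w_j))=\Gamma_{ij}\langle v',v\rangle.$$
As $v$ runs through an orthonormal basis of $U^\perp$, the vectors $(\partial_v\mathbf J(w_j))_j$ are therefore independent $\mathcal N(0,\Gamma)$. By (5), each contributes
$$\langle z,v\rangle\sum_{i,j}\kappa_3(p+z,w_i)\Gamma^+_{ij}\,\partial_v\mathbf J(w_j).$$
Summing over $v$ proves (2). For fixed $(p,\eta)$, Cauchy–Schwarz gives the minimum $a-\eta\|\bar g\|$ and the direction in (3).

Finally, the Gram matrix determines the coordinates of $w_i$ and $P\nabla\mathbf J(w_i)$ in an orthonormal basis of $U$, and all inner products of the $P^\perp\nabla\mathbf J(w_i)$. Together with the values, these determine $a$ and $\|\bar g\|$. ∎

### A.2 Section 5: Failure of forgetful RFD

*Proof of Proposition 5.1.* First let $\lambda=0$. By [1, Sec. C], at a point with $f(w)<\mu$ and $\nabla f(w)\ne0$, the plug-in step on a function $f$ is uniquely given by
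$$T_f(w)=w-\Psi(f(w),\nabla f(w)),\qquad\Psi(y,g)=\eta^*\Big(\frac{\|g\|}{\mu-y}\Big)\frac g{\|g\|}.$$
The formulas there show that $\eta^*$ is smooth and positive on $(0,\infty)$, with $\eta^*(0+)=0$. Choose $\gamma>0$ with $(\eta^*)'(\gamma)>0$ and put $\eta=\eta^*(\gamma)$.

Let $u$ be the first coordinate vector, $x_0=w_0$ and $x_1=w_0-\eta u$. Prescribe $f(x_i)=\mu-1$ and $\nabla f(x_i)=(-1)^i\gamma u$, so that $T_f$ swaps $x_0$ and $x_1$. At both points,
$$DT_f=I-\partial_y\Psi\,\nabla f^T-\partial_g\Psi\,\nabla^2f .$$
Here $\partial_y\Psi\,\nabla f^T$ is a multiple of $uu^T$, and $\partial_g\Psi=\operatorname{diag}((\eta^*)'(\gamma),\eta/\gamma,\dots,\eta/\gamma)$ is invertible. We can thus choose a smooth $f$, with diagonal Hessians at $x_0$ and $x_1$, such that $DT_f(x_i)=0$. For small $\rho$, the map $T_f$ then sends the closed ball $B(x_i,\rho)$ into $B(x_{1-i},\rho/2)$, and on both balls $f<\mu-\frac12$ and $\|\nabla f\|>\gamma/2$.

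For $\lambda\ge0$, the step minimizes
$$x\mapsto\tfrac\lambda2\|x\|^2+M\big(x;\,w,\ y-\tfrac\lambda2\|w\|^2,\ g-\lambda w\big),$$
where $M$ is the stationary plug-in formula. The function $M$ is continuous and tends to $\mu$ as $\|x\|\to\infty$, uniformly for bounded data. For the data above it has a unique minimizer, with value below $\mu-\frac12$. By compactness, the minimizers change by a uniformly small amount under small changes of $(\lambda,y,g)$.

Hence, for small $\lambda$ and any $\mathbf J$ sufficiently $C^1$-close to $f$ on the two balls, the iterates alternate between the balls and $\|g_n\|\ge\gamma/4$. This event has positive probability by Section B.2. ∎

### A.3 Section 5.1: The dimension-free rate

**Lemma A.1 (Maximal inequality for adaptive posterior means).** *Let $n\ge2$, $A\ge1$ and $\alpha\in(0,1]$. Suppose that $\psi_{w,u}\in\mathcal H$, indexed by $w\in\mathbb R^d$ and unit vectors $u$, satisfy*

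1. $\|\psi_{w,u}\|\le1$;
2. $|\langle\psi_{w,u},\psi_{w',u'}\rangle|\le n^{-4}$ *whenever* $\|w-w'\|>n^A$;
3. $\|\psi_{w,u}-\psi_{w',u'}\|\le n^A(\|w-w'\|+\|u-u'\|)^\alpha$.

*If each $W_{j+1}$ is $\mathcal F_j$-measurable, then for every $k<n$,*
$$\mathbb E\sup_{w,u}\langle\psi_{w,u},\xi_k\rangle\le K(A,\alpha)\sqrt{d\log n}.$$

*Proof.* By continuity we may restrict $w$ and $u$ to countable dense sets. Call $w$ *explored at stage $j$* if $\|P_j\psi_{w,u}\|^2>1/n$ for some $u$. At each stage $j=0,\dots,k$, run through a fixed enumeration of the points. Declare an explored point a *center* if it is farther than $n^A$ from all earlier centers. The centers created at stage $j$ are $\mathcal F_{j-1}$-measurable.

**Step 1: There are few centers.** We use the tensor power argument of Welch and Alon, see [18]. Any $M$ centers give vectors $\psi_1,\dots,\psi_M$ with $\|P_k\psi_i\|^2>1/n$ and pairwise inner products at most $n^{-4}$ in modulus. Put $p=d+1$, so that $\dim\mathcal H_k\le np$. The projection $\Pi$ onto the $p$-th symmetric power of $\mathcal H_k$ has rank at most
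$$\binom{np+p-1}{p}\le D:=(e(n+1))^p.$$
Let $T=\sum_i\langle\psi_i^{\otimes p},\cdot\rangle\psi_i^{\otimes p}$. Then
$$M^2n^{-2p}\le(\operatorname{tr}\Pi T)^2\le D\|T\|_{\mathrm{HS}}^2\le D(M+M^2n^{-8p}).$$
Since $Dn^{-6p}\le\frac12$, we get $M\le M_0:=2Dn^{2p}$, and $\log(M_0+1)\le Kd\log n$.

**Step 2: Increments near one center.** By condition 3, the indices with $w$ in a fixed ball of radius $n^A$ have covering number at most $(n/\varepsilon)^{Kd}$ at scale $\varepsilon\le1$ in $\mathcal H$. Dudley's bound [17] shows that the supremum of $\psi_{w,u}(\mathbf J_0)$ over these indices has mean at most $S:=K\sqrt{d\log n}$.

If the $i$-th center is created at stage $j$, take suprema over its ball and define
$$Z_i=\sup\big(\psi_{w,u}(\mathbf J_0)-\langle\psi_{w,u},\xi_{j-1}\rangle\big),\qquad Y_i=\sup\langle\psi_{w,u},\xi_k-\xi_{j-1}\rangle.$$
Set both to zero if there is no such center, and put $Y_0=0$. Then $Y_i\le\mathbb E[Z_i\mid\mathcal F_k]$.

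Given $\mathcal F_{j-1}$, the variable $Z_i$ is the supremum of a centered Gaussian field. Conditioning has only reduced the variances of this field and of its increments. The Sudakov–Fernique inequality, Gaussian concentration and Jensen's inequality therefore give $\mathbb E e^{t(Y_i-S)}\le e^{t^2/2}$ for $t>0$. Hence
$$\mathbb E\max_{0\le i\le M_0}Y_i\le S+\sqrt{2\log(M_0+1)}.$$

**Step 3: All points.** A point $w$ first explored at stage $j'\le k$ lies in the ball of a center $i$ created at some stage $j\le j'$. It was unexplored at stage $j-1$, so
$$\langle\psi_{w,u},\xi_k\rangle\le\langle P_{j-1}\psi_{w,u},\xi_{j-1}\rangle+Y_i\le\|\xi_k\|/\sqrt n+Y_i.$$
For a point still unexplored at stage $k$, the same bound holds with $i=0$. Since $\mathbb E\|\xi_k\|^2\le n(d+1)$, the lemma follows. ∎

*Proof of Theorem 5.2.* Let $D_{x,u}\in\mathcal H$ represent $f\mapsto\partial_uf(x)$. With $h=\|x-y\|^2/2$,
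$$\langle D_{x,u},D_{y,v}\rangle=\int\big(t\langle u,v\rangle-t^2\langle x-y,u\rangle\langle x-y,v\rangle\big)e^{-th}\nu(dt).$$
Both $1-e^{-s}$ and $se^{-s}$ are at most $s^\alpha$. For unit vectors $u,v$ and $b^2=6\nu_{1+\alpha}$, we obtain
$$\|D_{x,u}-D_{y,v}\|\le b\|x-y\|^\alpha+\sqrt{\nu_1}\|u-v\|,\qquad|\langle D_{x,u},D_{y,v}\rangle|\le\frac Kh\,C(h/2).\tag{6}$$

Put $\eta=n^{-1/(1+\alpha)}$ and
$$\psi_{w,u}=\frac nb\int_0^\eta(D_{w,u}-D_{w-su,u})\,ds,$$
so that $\frac bn\langle\psi_{w,u},f\rangle=f(w-\eta u)-f(w)+\eta\,\partial_uf(w)$. By (6), this family satisfies condition 1 of Lemma A.1. By (6) and the polynomial decay of $C$, it satisfies conditions 2 and 3 for some $A=A(C,\alpha)$; constants are absorbed into $n^A$ because $n\ge2$. The representers of $f\mapsto-f(w)/\sqrt{C(0)}$ satisfy the three conditions as well.

The full posterior mean $q+\xi_k$ matches the value and gradient of $\mathbf J$ at $W_k$. So (4) and the lemma give
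$$\mathbb E\,\mathbf J(W_{k+1})\le\mathbb E\,(q+\xi_k)(W_k-\eta\hat g_k)\le\mathbb E\,\mathbf J(W_k)-\eta\,\mathbb E\|g_k\|+\frac{\lambda\eta^2}2+\frac Kn\sqrt{d\log n}.$$
All terms are finite by Section B.1 and induction. The lemma for the second family gives
$$\mathbb E\,\mathbf J(W_n)\ge\mu+\mathbb E\inf_w\xi_{n-1}(w)\ge\mu-K\sqrt{d\log n}.$$
Sum over $k<n$, use $\mathbb E\,\mathbf J(w_0)=\mu+\frac\lambda2\|w_0\|^2$ and $n\eta^2\le1$, and divide by $n\eta=n^{\alpha/(1+\alpha)}$. ∎

### A.4 Section 5.2: Almost sure convergence

In this subsection, constants may be random and depend on $d$, but not on the iteration.

*Proof of Theorem 5.3(a).* The suprema of $|\mathbf J_0|$ over unit lattice cubes are identically distributed and have a moment of order $d+1$. Hence $Z=\sup_w|\mathbf J_0(w)|/(1+\|w\|)$ is integrable, and
$$|m_n(w)-q(w)|\le(1+\|w\|)\sup_k\mathbb E[Z\mid\mathcal F_k],$$
where the supremum is almost surely finite. As $\lambda>0$, minimizers exist, and all iterates lie in the interior of a random closed ball $B$ of integer radius around the origin.

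Conditional expectations of an integrable variable in a separable Banach space converge almost surely along a filtration. Applied to every such ball, this gives $m_n\to m_\infty:=\mathbb E[\mathbf J\mid\mathcal F_\infty]$ in $C^2(B)$. Thus $\varepsilon_n:=\|m_{n+1}-m_n\|_{C^2(B)}\to0$.

The gradient of $m_{n+1}-m_n$ vanishes at $W_n$ by interpolation, and equals $g_{n+1}$ at $W_{n+1}$ by (1). Therefore
$$\|g_{n+1}\|\le K\varepsilon_n\|W_{n+1}-W_n\|,\tag{7}$$
and every cluster point is critical. Also,
$$\mathbf J(W_{n+1})\le m_n(W_{n+1})+\varepsilon_n\le\min_{k\le n}\mathbf J(W_k)+\varepsilon_n .$$
So $\mathbf J(W_n)\to\inf_k\mathbf J(W_k)$, and all cluster points have the same value. By Lemma B.1 there is only one, and its Hessian $H$ is invertible. ∎

*Proof of Theorem 5.3(b).* By (1), the law of $g_{n+1}$ given $\mathcal F_n$ is $\mathcal N(0,\Sigma_n)$ for some matrix $\Sigma_n$. If $g_0,\dots,g_n\ne0$, then $W_{n+1}$ is a new point, because $\nabla m_n(W_{n+1})=0$. Then $\Sigma_n$ is invertible by Section B.2. By induction, almost surely all $g_n\neq0$, so all $e_n>0$.

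For large $n$ we have $\|g_n\|\ge ce_n$. Then (7) gives $ce_{n+1}\le K\varepsilon_n(e_n+e_{n+1})$, so $e_{n+1}/e_n\to0$.

For the order we use a determinant potential, as in the analysis of linear bandits [19]. Shift the index so that $e_0\le1$, $e_{i+1}\le e_i/2$ and $\|g_i\|\ge ce_i$ for all $i\ge0$. The residuals $r_n=\mathbf J-m_n$ are bounded in $C^{2,\alpha}(B)$, by conditional Jensen and martingale convergence. With $A_n=\nabla^2r_n(W_\infty)$,
$$\nabla r_n(W_{i+1})-\nabla r_n(W_i)=A_n(W_{i+1}-W_i)+O(e_i^{1+\alpha}).$$
The left side is $0$ for $i<n$ and $g_{n+1}$ for $i=n$. For $z_i=(W_{i+1}-W_i)/e_i^{1+\alpha}$ this yields
$$\|A_nz_i\|\le K\quad(i<n),\qquad e_{n+1}/e_n^{1+\alpha}\le K(1+\|A_nz_n\|).$$

Let $M_n=I+\sum_{i<n}z_iz_i^T$. Then $\operatorname{tr}(A_nM_nA_n)\le K(n+1)$ and $\|A_nz_n\|^2\le\operatorname{tr}(A_nM_nA_n)\,z_n^TM_n^{-1}z_n$. Hence
$$\big(e_{n+1}/e_n^{1+\alpha}\big)^2\le K(n+1)\big(1+z_n^TM_n^{-1}z_n\big)=K(n+1)\frac{\det M_{n+1}}{\det M_n}.\tag{8}$$
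Since $\|z_i\|\le2e_i^{-\alpha}$, the Cauchy–Binet formula and Hadamard's inequality give, for $n\ge d$,
$$\det M_{n+1}\le\sum_{\substack{I\subseteq\{0,\dots,n\}\\|I|\le d}}\ \prod_{i\in I}\|z_i\|^2\le K(n+2)^d\prod_{i=n-d+1}^ne_i^{-2\alpha}.$$

Put $y_i=\log(1/e_i)$ and $Y_n=\sum_{i\le n}y_i$. Multiplying (8) over the indices $0,\dots,n$ and taking logarithms gives
$$y_{n+1}\ge\alpha Y_{n-d}-K_1n^2\tag{9}$$
for some $K_1>0$. Superlinear convergence implies $Y_n/n^2\to\infty$. So $T_n=Y_n-2K_1n^2/\alpha$ is eventually positive, and by (9) it eventually satisfies $T_{n+1}\ge T_n+\alpha T_{n-d}$. Induction gives $T_n\ge c\tau^n$ for large $n$. Inserting this in (9) proves the claim. ∎

*Proof of Theorem 5.3(c).* Let $r=\mathbf J-m_\infty$. Its gradient vanishes at every $W_n$, and hence at $W_\infty$.

**Step 1: Derivative bounds.** For a multi-index $\beta$ of order $k\ge1$,
$$\operatorname{Var}\partial^\beta\mathbf J_0(w)=\nu_k\prod_i(2\beta_i-1)!!\le e^{Kk^2}.$$
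This bounds the derivatives of functions in $\mathcal H$ by Cauchy–Schwarz. On each fixed ball, Sobolev embedding also gives $\mathbb E\|\mathbf J\|_{C^k}\le e^{Kk^2}$, and Jensen's inequality gives the same for $m_\infty$. By Markov's inequality and Borel–Cantelli, almost surely
$$\|r\|_{C^k(B)}\le e^{Kk^2},\qquad\|f\|_{C^k(B)}\le e^{Kk^2}\|f\|_{\mathcal H}\qquad(k\ge1,\ f\in\mathcal H).\tag{10}$$

**Step 2: Negative curvature forces the gradients towards a hyperplane.** Suppose that $H$ is not positive definite, and put $A=\nabla^2r(W_\infty)$. The matrix $H-A=\lim_n\nabla^2m_n(W_{n+1})$ is positive semidefinite.

If $AH^{-1}A=0$, then $H^{-1}A$ is nilpotent and $\det(H-tA)=\det H\ne0$ for all $t$. No eigenvalue then changes sign between $H-A$ and $H$, which is a contradiction. So there is a vector $v$ such that $a=H^{-1}Av$ has norm one and $Aa\ne0$.

Taylor expansion gives $A(W_n-W_\infty)=O(e_n^2)$ and $g_n=H(W_n-W_\infty)+O(e_n^2)$. Hence $\langle a,g_n\rangle=O(e_n^2)$, that is,
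$$|\langle a,\hat g_n\rangle|\le Ke_n.\tag{11}$$

**Step 3: The variance in direction $a$ is not negligible.** We claim that, for large $n$,
$$a^T\Sigma_na\ge e^{-Kn^2}\operatorname{tr}\Sigma_n.\tag{12}$$
Choose $j$ with $(\Sigma_n)_{jj}\ge\operatorname{tr}\Sigma_n/d$. By (15) in Section B.1, there is a unit vector $f\in\mathcal H_n^\perp$ with $\partial_jf(W_{n+1})^2=(\Sigma_n)_{jj}$.

Let $\varphi=\langle Aa,\nabla r\rangle$ and $F=\varphi\,\partial_jf$. Both factors vanish at $W_0,\dots,W_n$, so $F$ and $\nabla F$ vanish there. Since also $\varphi(W_{n+1})=0$,
$$\partial_aF(W_{n+1})=\partial_a\varphi(W_{n+1})\,\partial_jf(W_{n+1}),\qquad\partial_a\varphi(W_{n+1})\to\|Aa\|^2>0 .$$
By (15), it suffices to find $\tilde f\in\mathcal H$ of norm at most $e^{Kn^2}$ with the same values and gradients as $F$ at $W_0,\dots,W_{n+1}$.

We use Kergin interpolation [20]. For $G\in C^N(B)$ and nodes $x_0,\dots,x_N\in B$, the polynomial
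$$\pi(x)=\sum_{k=0}^N\int_{\Delta_k}D^kG\Big(\sum_{i=0}^ks_ix_i\Big)[x-x_0,\dots,x-x_{k-1}]\,ds$$
matches $G$ at every node, and also $\nabla G$ at every node listed twice. Here $\Delta_k$ is the standard simplex, with volume $1/k!$.

Take $t_0$ from Section B.2 and $G=e^{t_0\|\cdot\|^2/2}F$. List each of $W_0,\dots,W_{n+1}$ twice, so that $N=2n+3$. By (10) and the Leibniz rule, the absolute values of the coefficients of $\pi$ sum to at most $e^{Kn^2}$. By (16), the function $\tilde f=e^{-t_0\|\cdot\|^2/2}\pi$ has the required norm. This proves (12).

**Step 4: Contradiction.** The vector $a$ depends on the future, so we cannot apply Gaussian anti-concentration to $\langle a,g_{n+1}\rangle$. We use instead the $\mathcal F_k$-measurable matrices
$$V_{n,k}=e^{-2n^3}I+\sum_{n<i\le k}\hat g_i\hat g_i^T,\qquad n\le k\le n+d+1.$$
A nonzero centered Gaussian vector $X$ in $\mathbb R^d$ satisfies
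$$n^{-4}\,\mathbb E\|X\|^2\le\|X\|^2\le n^2\,\mathbb E\|X\|^2$$
except with probability $(\sqrt d+1)n^{-2}$. The lower bound follows from the direction of largest variance, and the upper bound from Markov's inequality.

Apply this conditionally on $\mathcal F_k$ to $g_{k+1}$ and to $V_{n,k}^{-1/2}g_{k+1}$. By Borel–Cantelli, almost surely, for all large $n$ and $n\le k\le n+d$,
$$\hat g_{k+1}^TV_{n,k}^{-1}\hat g_{k+1}\ge n^{-6}\,\frac{\operatorname{tr}(V_{n,k}^{-1}\Sigma_k)}{\operatorname{tr}\Sigma_k}.\tag{13}$$
This statement does not involve $a$.

By (11) and part (b), $a^TV_{n,k}a\le2e^{-2n^3}$ for large $n$. Also $\operatorname{tr}(V^{-1}\Sigma)\ge a^T\Sigma a/a^TVa$ for positive definite $V,\Sigma$. Thus (12) and (13) give
$$\frac{\det V_{n,k+1}}{\det V_{n,k}}=1+\hat g_{k+1}^TV_{n,k}^{-1}\hat g_{k+1}\ge e^{2n^3-Kn^2}.$$
Multiply these $d+1$ inequalities and use $\det V_{n,n}=e^{-2dn^3}$. We obtain
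$$(d+2)^d\ge\det V_{n,n+d+1}\ge e^{2n^3-Kn^2},$$
which is false for large $n$. So $H$ is positive definite. ∎

### A.5 Section 6: Convex priors

*Proof of Theorem 6.1(a).* A convex function with a unique minimizer tends to infinity along every ray. By Fatou's lemma under the conditional law, so does $m_n$. Being convex, $m_n$ therefore attains its minimum.

Rescale so that $L=1$, and put $\delta_k=\mathbb E[\mathbf J(W_k)-\mathbf J(W^*)]$ and $\gamma_k^2=\mathbb E\|g_k\|^2$. These are finite, since $m_k(W_{k+1})\le\mathbf J(W_k)$ gives $\gamma_k^2\le2\delta_k\le2\delta_0\le R^2$.

Convex functions with $1$-Lipschitz gradient satisfy [21, Thm. 2.1.5]
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.$$
Take $x=W_k$, and $y=W_{k-1}$ or $y=W^*$. For $k\ge1$, condition on $\mathcal G_{k-1}$ and use (1) before taking expectations. This gives
$$\delta_{k-1}-\delta_k\ge\tfrac12(\gamma_{k-1}^2+\gamma_k^2),\qquad\delta_k+\tfrac12\gamma_k^2\le\mathbb E\langle g_k,w_0-W^*\rangle.\tag{14}$$
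The second inequality also holds for $k=0$.

By (1), $g_k$ is orthogonal to $S_{k-1}$ in $L^2$. Summing the second inequality with the weights of [14, 15] therefore yields
$$\begin{aligned}\sum_{k<n}\omega_k\big(\delta_k+\tfrac12\gamma_k^2\big)+\theta_n\big(\delta_n+\tfrac12\gamma_n^2\big)&\le\mathbb E\langle S_{n-1}+\theta_ng_n,\,w_0-W^*\rangle\\&\le\tfrac12R^2+\sum_{k<n}\Omega_k\gamma_k^2+\tfrac12\theta_n^2\gamma_n^2.\end{aligned}$$
On the left, the $\delta$-terms equal $\theta_n^2\delta_n+\sum_{k=1}^n\Omega_{k-1}(\delta_{k-1}-\delta_k)$. By the first inequality in (14), the left side is thus at least
$$\theta_n^2\delta_n+\sum_{k<n}\Omega_k\gamma_k^2+\tfrac12\theta_n^2\gamma_n^2.$$
Hence $\delta_n\le R^2/(2\theta_n^2)$. Finally, $\omega_0=2$ and $\omega_k=1+(1+\omega_{k-1}^2)^{1/2}\ge k+2$, so $2\theta_n^2\ge\omega_{n-1}^2\ge(n+1)^2$. ∎

*Proof of Theorem 6.1(b).* Write $Y=(W_n,g_n,S_n)$. We show by induction that $(\mathbf J,Y)$ and $(\mathbf J\circ Q^{-1},QY)$ have the same law for every orthogonal $Q$. This holds for $n=0$. If it holds at time $n$, then $m_n$ and its unique least-norm minimizer are almost surely equivariant functions of $(\mathbf J(W_n),Y)$. So it holds at time $n+1$.

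Let $\rho_Y$ be the identity on $\operatorname{span}Y$ and minus the identity on its complement. For an independent Haar matrix $Q$, we have $\rho_{QY}=Q\rho_YQ^{-1}$, and hence
$$(\mathbf J\circ\rho_Y,Y)\overset d=(\mathbf J\circ Q^{-1}\circ\rho_{QY},QY)=(\mathbf J\circ(Q\rho_Y)^{-1},Q\rho_YY)\overset d=(\mathbf J,Y).$$
The last step holds because $Q\rho_Y$ is again Haar distributed and independent of $(\mathbf J,Y)$.

Thus $m_n\circ\rho_Y=m_n$. The least-norm minimizer is fixed by $\rho_Y$, so it lies in $\operatorname{span}Y$. Its least-norm coefficient vector is almost surely invariant under each $Q$. Averaging over $Q$ gives an invariant version, which depends only on $\mathbf J(W_n)$ and the Gram matrix of $Y$. ∎

## B Technical

The facts in this section are standard and concern the standard model.

### B.1 Adaptive conditioning

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathbf J_0$, and let $\psi(\mathbf J_0)$ be the Gaussian variable represented by $\psi\in\mathcal H$. Suppose that each $W_k$ is $\mathcal F_{k-1}$-measurable, with $\mathcal F_{-1}$ trivial.

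Let $\mathcal H_k$ be spanned by the representers of the values and first derivatives at $W_0,\dots,W_k$, and let $P_k$ be the projection onto it. Then $P_k$ is $\mathcal F_{k-1}$-measurable, and $\mathcal H_k^\perp$ consists of the functions whose values and gradients vanish at these points. Put $\xi_k=\mathbb E[\mathbf J_0\mid\mathcal F_k]$, with $\xi_{-1}=0$ and $\mathcal H_{-1}=\{0\}$.

Given $\mathcal F_{k-1}$, the point $W_k$ is a constant. Ordinary Gaussian conditioning and induction therefore give the following; see [3] for the measure theory.

- Given $\mathcal F_k$, the variables $\psi(\mathbf J_0)$ are jointly Gaussian, with means $\langle\psi,\xi_k\rangle$ and variances $\|(I-P_k)\psi\|^2$.
- Given $\mathcal F_{k-1}$, the increment $\xi_k-\xi_{k-1}$ is a standard Gaussian vector in $\mathcal H_k\ominus\mathcal H_{k-1}$.

In particular, $\|\xi_k\|$ increases with $k$ and $\mathbb E\|\xi_k\|^2\le(k+1)(d+1)$. So $\mathbf J_0(W)$ and $\nabla\mathbf J_0(W)$ are square integrable for every $\mathcal F_k$-measurable $W$. The conditional covariance $\Sigma_n$ of $g_{n+1}$ satisfies, for all $a\in\mathbb R^d$,
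$$a^T\Sigma_na=\max\big\{\partial_af(W_{n+1})^2:\ f\in\mathcal H_n^\perp,\ \|f\|_{\mathcal H}\le1\big\}.\tag{15}$$

### B.2 Non-degeneracy

Choose $t_0>0$ with $\nu([t_0,2t_0])>0$. The spectral density of $\mathbf J_0$ satisfies
$$\int(2\pi t)^{-d/2}e^{-\|\omega\|^2/(2t)}\,\nu(dt)\ge c\,e^{-\|\omega\|^2/(2t_0)}>0.$$
So every nonzero compactly supported distribution of order at most one has positive variance when applied to $\mathbf J_0$. Values and gradients at distinct points are therefore jointly non-degenerate. By Hahn–Banach, $\mathcal H$ is dense in $C^1(B)$ for every closed ball $B$. The support of a Gaussian law is its mean plus the closure of $\mathcal H$, so $\mathbf J$ has full support in $C^1(B)$.

The same bound shows that the covariance dominates, as a positive definite kernel, a positive multiple of
$$e^{-t_0\|x-y\|^2/2}=\sum_\beta\frac{t_0^{|\beta|}}{\beta!}\,x^\beta y^\beta e^{-t_0(\|x\|^2+\|y\|^2)/2}.$$
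It then dominates the same multiple of each summand, which gives
$$\big\|x^\beta e^{-t_0\|x\|^2/2}\big\|_{\mathcal H}\le K\sqrt{\beta!\,t_0^{-|\beta|}}.\tag{16}$$

### B.3 Critical points

**Lemma B.1.** *If $\nu_p<\infty$ for some $p>2$, then almost surely all critical points of $\mathbf J$ have invertible Hessians and pairwise distinct values.*

*Proof.* Let $(h_i)$ be an orthonormal basis of $\mathcal H\subset C^2$. Write $\mathbf J=\mathbf J^{(N)}+\sum_{i\le N}Z_ih_i$, where $Z$ is standard Gaussian and independent of $\mathbf J^{(N)}$. Condition on $\mathbf J^{(N)}$.

Consider the open set of $w$ at which $\nabla h_1(w),\dots,\nabla h_N(w)$ span $\mathbb R^d$. Over this set, $\{(w,Z):\nabla\mathbf J(w)=0\}$ is a $C^1$ manifold of dimension $N$. Its projection to $Z$ is singular exactly where the Hessian is. By Sard's theorem in equal dimensions, the corresponding $Z$ form a null set.

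Next consider the open set of pairs $w\ne w'$ at which the affine map
$$Z\mapsto\big(\nabla\mathbf J(w),\nabla\mathbf J(w'),\mathbf J(w)-\mathbf J(w')\big)$$
has rank $2d+1$. Its zero set in $(w,w',Z)$ is a $C^1$ manifold of dimension $N-1$, whose projection to $Z$ is null.

By Section B.2, these open sets exhaust all points and all distinct pairs as $N\to\infty$. ∎
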